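\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{parskip}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[letterpaper,margin=1.00in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bal}{\textnormal{\textsc{Balance}}}
\newcommand{\Trim}{\textnormal{\textsc{Trim}}}
\newcommand{\MLLB}{\textnormal{\textsc{MonotoneLLB}}}

\title{Monotone Local Load Balancing and Almost-Everywhere\\ Byzantine Consensus in Anonymous Expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Local load balancing brings the values held in a network close to each other, but it does not make them equal. We show that it yields exact almost-everywhere agreement under Byzantine failures when it is run repeatedly with one added rule: a process never lets a neighbor lower a number reported in an earlier run.

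We consider synchronous anonymous networks with local port numbers. The processes know their number $n$, a bound $t\ge1$ on the number of failures, a degree bound, and a lower bound $\gamma$ on the spectral gap of the load-balancing matrix. They know nothing else about the topology. For $t\le 10^{-7}\gamma n$ we give a deterministic algorithm in which all but $O(t/\gamma)$ processes reach consensus. On bounded-degree expanders it uses $O(\log n)$-bit messages, $O(\log^2 n)$ bits of memory per process, and $O(t\log^2 n)\cdot n^{O(\sqrt{t/n})}$ rounds, against a lower bound of $t$. Hence a small constant fraction of Byzantine processes can be tolerated in $O(n^{1+\eta})$ rounds, for any fixed $\eta>0$. Augustine, Dufoulon and Pandurangan (SODA'25) tolerated $o(n/\log n)$ static failures in $\tilde O(n^2)$ rounds using randomization, and conjectured that $\omega(n/\log n)$ failures cannot be tolerated without knowledge of the topology. Our result shows that this conjecture fails even without identifiers, randomness or long messages.

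We give two further applications. For the same range of $t$, all but $O(t/\gamma)$ processes can deterministically compute one common estimate of the average input, with error $\tilde O(t/(\gamma n))$. For $t\le 10^{-8}\gamma n/\log n$, a randomized algorithm reaches almost-everywhere consensus on bounded-degree expanders in $\tilde O(1+t^2/n)$ rounds with $\tilde O(n+t^2)$ bits in total, with high probability against an adaptive full-information adversary.
\end{abstract}

\section{Introduction}

In {\bf\em local load balancing (LLB)}, each of $n$ processes holds a number in $[0,1]$ and tries to learn the mean of all the numbers by talking to its neighbors. Kowalski and Olkowski~\cite{KO25} showed how, on well-connected graphs with $t$ crash or omission failures, all but $O(t)$ processes can get within $\tilde O(t/n)$ of the mean.\footnote{The notation $\tilde O(\cdot)$ omits factors polylogarithmic in $n$. Logarithms are to base $2$.} By adding coin tosses they obtained consensus in fully connected systems, and they asked whether the technique extends to Byzantine failures. We show that it does, and that load balancing can reach exact agreement on the sparse graph itself, with no coins.

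{\bf Message-passing system.}
The processes are the vertices of a simple undirected graph $G=(V,E)$ and exchange messages along its edges in synchronous rounds. They are anonymous and run the same code. A process tells its links apart by arbitrary local port numbers. Let $d\ge2$ be an upper bound on the degrees. The \emph{load-balancing matrix} $W$ has $W_{uv}=\frac1{2d}$ for adjacent $u,v$, has $W_{vv}=1-\frac{\deg(v)}{2d}$, and is zero elsewhere. We say that $G$ has \emph{gap} $\gamma\in(0,1]$ if the second largest eigenvalue of $W$ is at most $1-\gamma$. The processes know $n$, $d$, $\gamma$ and a bound $t\ge1$ on the number of failures, but they do not know $G$. By a \emph{bounded-degree expander} we mean the case in which $d$ and $\gamma$ are constants.

{\bf Process failures.}
Failures are \emph{Byzantine}: a faulty process may send anything, or nothing, on each of its links. We write $F$ for the set of processes that fail at some time during the execution, so $|F|\le t$. The other processes are \emph{correct}. No cryptography is used.

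{\bf Adversary.}
The adversary is adaptive, computationally unbounded and has full information. It sees all states and all coins tossed so far, and may corrupt a process after seeing the messages that the process is about to send. It does not see future coins.

{\bf Consensus.}
In {\bf\em $k$-almost-everywhere consensus}~\cite{DPPU88}, each process has an input bit. There must be a set of at least $k$ correct processes with the following properties.\\
{\bf\em Agreement:} All its members decide on the same bit.\\
{\bf\em Validity:} If all correct processes have input $b$, that bit is $b$.\\
Some correct processes have to be given up in a sparse graph, since the adversary can surround them. In our algorithms every correct process halts after a fixed number of rounds.

{\bf Exact load balancing and counting.}
In {\bf\em exact LLB}, almost all processes must output \emph{the same} estimate of the mean. {\bf\em Counting} is the special case of inputs in $\{0,1\}$, with the output multiplied by $n$.

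\subsection*{Our contributions}

Our main result is a \underline{deterministic consensus algorithm} whose only operations on messages are averaging, sorting and taking maxima.

\begin{theorem*}[Theorem~\ref{thm:consensus} in Section~\ref{sec:consensus}, version for bounded-degree expanders]
For $t\le 10^{-7}\gamma n$ Byzantine failures, there is a deterministic anonymous algorithm for $(n-O(t))$-almost-everywhere consensus that runs in
\[
O(t\log^2 n)\cdot n^{O(\sqrt{t/n})}
\]
rounds, with messages of $O(\log n)$ bits and $O(\log^2 n)$ bits of memory per process.
\end{theorem*}

Every deterministic algorithm needs $t$ rounds, even with identifiers, known topology and unbounded messages (Proposition~\ref{prop:limits}). Our bound is $O(t\log^2n)$ when $t\le n/\log^2 n$. For every $\eta>0$ there is an $\varepsilon>0$ such that it is $O(t^{1+\eta}\log^2 n)$ for all $t\le\varepsilon n$. The full theorem allows any degree and any gap, and its resilience $\Omega(\gamma n)$ is optimal as a function of $\gamma$ and $n$ up to the constant factor. We have not optimized the constants.

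Augustine, Dufoulon and Pandurangan~\cite{ADP25} studied consensus on expanders whose size and conductance are known but whose topology is not. They conjectured that no algorithm in this setting tolerates $\omega(n/\log n)$ Byzantine processes. The theorem disproves the conjecture within the bandwidth limit of their own protocols. The table compares the results for bounded-degree expanders.

\begin{center}
\small
\begin{tabular}{llllll}
\hline
 & failures & rounds & topology & deterministic & remarks\\
\hline
\cite{Upfal94} & $\varepsilon n$ & $\mathrm{poly}(n)$ & known & yes & exponential local time\\
\cite{APR13} & $\sqrt n/\mathrm{polylog}\,n$ & $\mathrm{polylog}\,n$ & unknown & no & also handles churn\\
\cite{ADP25} & $o(n/\log^2 n)$ & $\tilde O(n)$ & unknown & no & static adversary\\
\cite{ADP25} & $o(n/\log n)$ & $\tilde O(n^2)$ & unknown & no & static adversary\\
\hline
Theorem~\ref{thm:consensus} & $t\le n/\log^2 n$ & $O(t\log^2 n)$ & unknown & yes & anonymous\\
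Theorem~\ref{thm:consensus} & $\varepsilon n$ & $\tilde O(n^{1+O(\sqrt\varepsilon)})$ & unknown & yes & anonymous\\
\hline
\end{tabular}
\end{center}

The tool behind the theorem is \underline{monotone load balancing} (Theorem~\ref{thm:llb} in Section~\ref{sec:llb}). Each process has a flag that it may raise once. In every phase, the network averages the flags and then runs iterated trimmed averaging to bring the results together. Each process remembers the largest number it has ever received in each position of this computation, and uses it in place of the current one. We call this rule the \emph{ratchet}. It does not affect correct senders, whose numbers only grow. Faulty processes may refuse to pass on the effect of a new flag, but they cannot offset it by withdrawing something they reported before.

Two exponential rates then compete. In each of $\Theta(\log n)$ steps, the faulty processes can absorb an $O(\sqrt{t/n})$ fraction of the increase caused by a new flag. For linear $t$ only a polynomially small part of it survives, which is the source of the $n/\log n$ barrier for random walks noted in~\cite{ADP25}. However, each trimming step \emph{halves} the disagreement. The part that survives is therefore larger than the final disagreement, and a single new flag moves almost all estimates by more than they differ.

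Consensus follows by comparing the estimates with a slowly rising threshold. If one well-placed correct process crosses the threshold and raises its flag, then almost all processes cross it in the next phase. If none does, the threshold eventually exceeds anything the adversary can produce.

A single run of consensus makes \underline{load balancing and counting exact}.

\begin{theorem*}[Theorem~\ref{thm:exact} in Section~\ref{sec:exact}, version for bounded-degree expanders]
Under the same assumptions and at the same cost, all but $O(t)$ processes can output one common value within $O(\frac tn\log\frac nt)$ of the mean of the inputs.
\end{theorem*}

The ratchet also bounds the total influence of the adversary on a sequence of shared coins. This gives a \underline{randomized consensus algorithm} that is faster for small $t$.

\begin{theorem*}[Theorem~\ref{thm:random} in Section~\ref{sec:random}, version for bounded-degree expanders]
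For $t\le10^{-8}\gamma n/\log n$ adaptive Byzantine failures, there is an anonymous algorithm that solves $(n-O(t))$-almost-everywhere consensus with probability at least $1-1/n$. It uses $O(\log^2 n+\frac{t^2}{n}\log^4 n)$ rounds and $O(n\log^3 n+t^2\log^5 n)$ communication bits.
\end{theorem*}

Up to logarithmic factors, this is the number of rounds that Dufoulon and Pandurangan~\cite{DP25} achieve for ordinary consensus in complete networks with identifiers.

\subsection*{Related work}

Dwork, Peleg, Pippenger and Upfal~\cite{DPPU88} introduced almost-everywhere agreement and asked whether knowledge of the topology is essential for it. Upfal~\cite{Upfal94} tolerated linearly many failures on known expanders with a large spectral gap, using exponential local computation. Efficient protocols were later found for specially designed networks of known topology, first with polylogarithmic degree~\cite{KSSV06,CGO10,JRV20} and then with constant degree by Bafna and Minzer~\cite{BM25}. The networks of~\cite{BM25} simulate a complete network with polylogarithmic overhead, so for linear $t$ they admit faster consensus than ours. For unknown topology, the closest results are those of~\cite{APR13,ADP25} listed above.

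Agreement through a threshold that rises from round to round goes back to Dolev, Fischer, Fowler, Lynch and Strong~\cite{DFFLS82} and to Srikanth and Toueg~\cite{ST87}. Okun and Barak~\cite{OB08} used such thresholds for deterministic Byzantine agreement in anonymous \emph{complete} networks with ports. Our outer loop follows this pattern. In those algorithms a process counts the endorsements of others over direct links. Our contribution is a substitute for that count when almost every short path may contain a faulty process.

The averaging rule is classical diffusion~\cite{Cyb89}. The plan of averaging first and repairing outliers afterwards comes from~\cite{KO25}, and the core subgraph used there and here is due to Upfal~\cite{Upfal94}. Trimmed means are the standard tool for approximate agreement, in complete networks~\cite{DLPSW86} and in general graphs~\cite{LZKS13,VTL12}. Compressing sorted lists by repeated merging is familiar from selection with limited storage~\cite{MP80}.

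Our randomized algorithm has the vote-and-coin structure of Ben-Or~\cite{BenOr83} and Rabin~\cite{Rabin83}. Letting few processes toss each coin is the committee idea of~\cite{CC85,DP25}. There, committee membership is checked through identifiers, and here the ratchet replaces that check. For round lower bounds against this adversary, see Efron~\cite{Efron26}.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} fixes the parameters and states the graph properties we need. Section~\ref{sec:llb} presents monotone load balancing. Sections~\ref{sec:consensus},~\ref{sec:exact} and~\ref{sec:random} give the three applications. The lemmas of Sections~\ref{sec:prelim} and~\ref{sec:llb} are proved in Sections~\ref{sec:proofs-prelim} and~\ref{sec:proofs-llb}.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Parameters.}
Except in Proposition~\ref{prop:limits}, we assume $1\le t\le10^{-7}\gamma n$. In particular $n\ge10^7$. Put
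\[
c=\lceil 7/\gamma\rceil,\quad s=(c+1)t,\quad \ell=\lceil2\log n\rceil,\quad \xi=3\sqrt{s/n},\quad
\sigma=2n^{-3/2},\quad \Delta=\frac{2^{-\lceil 9\xi\ell\rceil}}{4n}\ .
\]
Then $s\le 9t/\gamma\le10^{-6}n$ and $\xi\le0.003$. In this range $1-3\xi\ge2^{-4.5\xi}$, and so
\begin{equation}\label{eq:param}
2\Delta\le\frac{(1-3\xi)^{2\ell}}{2n},\qquad
\frac1\Delta\le 9n^{1+18\xi}\le 9n^{1.054},\qquad
\sigma\le\frac\Delta2\ .
\end{equation}

\paragraph{Spectral graph theory.}
For a matrix $M$ and a set $X$, we write $M(v,X)=\sum_{u\in X}M_{vu}$. Inequalities between vectors or matrices are entrywise. The usual $1$-norm and $2$-norm are $|\cdot|_1$ and $|\cdot|_2$.

The matrix $W$ is symmetric and stochastic, with eigenvalues in $[0,1]$. Let $P=W^c$ and $\lambda=10^{-3}$. Since $(1-\gamma)^c\le e^{-7}<\lambda$, we have $|Ph|_2\le\lambda|h|_2$ whenever the entries of $h$ sum to zero. We use two consequences. If $x\in[-1,1]^V$ has mean $\mu$, then by Cauchy--Schwarz
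\begin{equation}\label{eq:mix}
|P^kx-\mu\one|_1\le\lambda^k n\ .
\end{equation}
For $X\subseteq V$ and $\theta>0$, taking $h=\one_X-\frac{|X|}{n}\one$ gives
\begin{equation}\label{eq:cheb}
\bigl|\{v: P(v,X)\ge |X|/n+\theta\}\bigr|\le\lambda^2|X|/\theta^2\ .
\end{equation}

\paragraph{Fault-tolerant properties of graphs.}
Fix an execution and its set $F$. We treat the members of $F$ as faulty from the start, so everything in Sections~\ref{sec:prelim}--\ref{sec:exact} holds however $F$ was chosen.

Let $W_\circ$ be $W$ with the rows and columns of $F$ set to zero, and let $Q=W_\circ^{\,c}$. Then $Q$ is symmetric and $0\le Q\le P$. For $k\ge1$ put $q_k(v)=1-Q^k(v,V)$. This is the probability that a walk of $kc$ steps from $v$, with transition matrix $W$, visits $F$. A walk from a uniform vertex is uniform at each step, so
\begin{equation}\label{eq:hit}
\sum_{v\in V}q_k(v)\le(kc+1)|F|\le ks\ .
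\end{equation}

\paragraph{Construction of the core.}
Let $B=\{v:q_1(v)>1/200\}$, and note that $F\subseteq B$. Define $X_0=B$ and
\[
X_{j+1}=B\cup\{v:P(v,X_j)>1/200\}\ .
\]
These sets increase to a limit $X$. The \emph{core} is $H=V\setminus X$, and the \emph{leak} at $v\in H$ is $\kappa(v)=1-Q(v,H)$.

For a function $g$ defined on $H$ or on a larger set, $\bar g$ is its mean over $H$, and $\|g\|=\bigl(\frac1{|H|}\sum_{v\in H}g(v)^2\bigr)^{1/2}$. For every constant $a$, both $\|g-\bar g\|$ and $|\bar g-a|$ are at most $\|g-a\|$.

\begin{lemma}\label{lem:core}
The core consists of correct processes, and $|V\setminus H|\le400(c+1)|F|\le400s$. Moreover, $\kappa(v)\le0.01$ for all $v\in H$, and $\|\kappa\|\le0.92\,\xi$.
\end{lemma}

The next definition describes how far trimming and failures can distort one averaging step.

\begin{definition}\label{def:admissible}
An $H\times H$ matrix $M$ is \emph{admissible} if, for all $u,v\in H$,
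\[
0\le M_{vu}\le \frac{Q_{vu}}{0.92}\qquad\text{and}\qquad 1-\frac{\kappa(v)}{0.92}\le M(v,H)\le1\ .
\]
A nonnegative function $g$ on $H$ is \emph{flat} if $\|g-\bar g\|\le4\xi\bar g$.
\end{definition}

The restriction $Q_H$ of $Q$ to $H\times H$ is admissible.

\begin{lemma}\label{lem:admissible}
Let $M$ be admissible and let $g:H\to\mathbb R$.\\
(a) $\|Mg-\bar g\|\le\frac12\|g-\bar g\|+\xi|\bar g|$. If $M$ is stochastic, the last term can be dropped.\\
(b) If $g$ is flat, then $Mg$ is flat and its mean is at least $(1-3\xi)\bar g$.
\end{lemma}

From almost every core vertex, a unit of load spreads evenly even if it is destroyed whenever it leaves the core. Let $e_v$ be the indicator vector of $v$.

\begin{lemma}\label{lem:sources}
There is a set $S\subseteq H$ with $|H\setminus S|\le576s$ such that, for every $v\in S$, the function $Q_H^{\ell}e_v$ is flat and has mean at least $(1-3\xi)^\ell/(2n)$.
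\end{lemma}

We call the members of $S$ \emph{sources}. The sets $H$ and $S$ depend only on $G$, $F$ and the parameters. The processes do not know them.

\section{Monotone local load balancing}
\label{sec:llb}

The procedure \Bal{} (Algorithm~\ref{alg:balance}) is plain diffusion. The procedure \Trim{} (Algorithm~\ref{alg:trim}) consists of $\ell$ \emph{sweeps}. In a sweep, a process builds a short summary of the values held within distance $c$ and takes a trimmed mean of it. All pseudocode is for a process $v$.

\begin{algorithm}[ht]
\SetKwInOut{Input}{input}
\Input{a number $x$, an integer $k$}
\For{$kc$ rounds}{
send $x$ on every port and receive one number on every port\;
$x\gets\frac1{2d}\bigl(\text{sum of the received numbers}+(2d-\deg(v))\,x\bigr)$\;
}
\Return{$x$}
\caption{\Bal\label{alg:balance}}
\end{algorithm}

\begin{algorithm}[ht]
\SetKwInOut{Input}{input}
\Input{a number $x$}
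\For{$\ell$ sweeps}{
$L\gets$ a list of $100c$ copies of $x$\;
\For{$c$ rounds}{
send $L$ on every port and receive a list of $100c$ numbers on every port\;
merge the received lists with $2d-\deg(v)$ copies of $L$, and sort the result\;
cut it into $100c$ consecutive blocks of length $2d$\;
$L\gets$ the list of the block averages\;
}
$x\gets$ the mean of $L$ without its $4c$ smallest and $4c$ largest entries\;
}
\Return{$x$}
\caption{\Trim\label{alg:trim}}
\end{algorithm}

\paragraph{The ratchet.}
A call marked with $\uparrow$ is executed once in each of a sequence of \emph{phases}. For every port, every round of the call and every position in a message, the process keeps a register. The register starts at $0$ and is preserved between phases. When a number arrives, the register is set to the maximum of its content and that number. The process then continues as if it had received the content of the register.

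Monotone load balancing combines the two procedures under this rule.

\begin{algorithm}[ht]
\SetKwInOut{Input}{input}
\Input{an offset $a\in[0,3]$, equal in all phases; a flag $z\in\{0,1\}$, never lowered}
$x\gets\Bal^{\uparrow}(z,\ell)$\;
\Return{$\Trim^{\uparrow}(a+x)$}
\caption{\MLLB{} (one phase)\label{alg:mllb}}
\end{algorithm}

\paragraph{Representation of numbers.}
All arithmetic is exact. The inputs of the call $\Trim^\uparrow$ lie in $[0,4]$, and those of all other calls of \Bal{} and \Trim{} lie in $[0,1]$. In each call the inputs have a common denominator that is known in advance. This denominator is multiplied by $2d$ in each round and by $92c$ at the end of each sweep. A received number that is missing, lies outside the range of the call, or cannot be written with the current denominator is replaced by $0$. This happens before the ratchet is applied, and it never affects a number sent by a correct process.

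Every transmitted number is obtained through at most three calls, each of at most $c\ell$ rounds, from inputs of $O(\log n)$ bits. It therefore has $O(c\ell\log d)$ bits. Thus a message has $O(\gamma^{-2}\log n\log d)$ bits, and the registers of a process take $O(d\gamma^{-3}\log^2 n\log d)$ bits.

\subsection{Analysis of the ratchet and of the averaging stage}

\begin{lemma}\label{lem:ratchet}
Suppose that the inputs of the correct processes to a ratcheted call do not decrease from phase to phase. Then no number that a correct process computes in this call decreases from phase to phase. Moreover, the ratchet never alters a number sent by a correct process.
\end{lemma}

Each phase of a ratcheted call is therefore an ordinary run of the procedure, in which the faulty processes send the contents of the registers. The statements below about single runs apply to it.

\begin{lemma}\label{lem:balance}
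Let $x\in[0,1]^V$ and $k\ge1$. For every correct $v$, the output of $\Bal(x,k)$ at $v$ equals $(Q^kx)(v)+A(v)$, and $(P^kx)(v)=(Q^kx)(v)+A^*(v)$, where both $A(v)$ and $A^*(v)$ lie in $[0,q_k(v)]$. If the call is ratcheted and $x$ does not decrease from phase to phase, then neither do $A(v)$ and $A^*(v)$.
\end{lemma}

\subsection{Procedure \Trim{} and final analysis}

The first lemma concerns a single run of \Trim.

\begin{lemma}\label{lem:trim}
Let $y$ be the output of \Trim{} on inputs in $[0,4]$.\\
(a) $|y(v)-\bar y|\le\sigma$ for every $v\in H$.\\
(b) If all but at most $n/100$ core processes have input at most $\theta$, then $y(v)\le\theta$ for every $v\in H$. The same holds for lower bounds.
\end{lemma}

The second compares two runs. It says that trimming cannot erase an increase shared by the core.

\begin{lemma}\label{lem:increments}
Consider one sweep of $\Trim^\uparrow$ in two consecutive phases of \MLLB. Let $g$ be the increase of its inputs between the two phases, and let $g'$ be the increase of its outputs, both restricted to $H$. Then $g'\ge Mg$ for some admissible matrix $M$.
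\end{lemma}

We can now state the guarantees of the procedure. Put $\Lambda=100(\ell+1000)s/n$.

\begin{theorem}\label{thm:llb}
Let $G$ have gap $\gamma$ and let $1\le t\le10^{-7}\gamma n$. Suppose that \MLLB{} is run with fixed offsets $a(v)$ and flags $z^1(v)\le z^2(v)\le\cdots$ at the correct processes. Let $y^i$ be its output in phase $i$. Then for every $i$ and every $v\in H$:\\
(i) $|y^i(v)-\bar y^i|\le\Delta/2$;\\
(ii) $\min_H a\le y^i(v)\le\max_H a+1$;\\
(iii) if $z^i(u)=0$ for all sources $u$, then $y^i(v)\le\max_H a+\Lambda$;\\
(iv) if $z^i(u)=0$ and $z^{i+1}(u)=1$ for some source $u$, then $\bar y^{i+1}\ge\bar y^i+2\Delta$.
\end{theorem}

\begin{proof}
Set the flags of faulty processes to $0$, and let $x^i$ be the output of $\Bal^\uparrow$ in phase $i$. Lemma~\ref{lem:ratchet} applies to that call, and hence also to $\Trim^\uparrow$. Property (i) follows from Lemma~\ref{lem:trim}(a) and~\eqref{eq:param}. Property (ii) follows from Lemma~\ref{lem:trim}(b), since $0\le x^i\le1$.

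Under the assumption of (iii), at most $400s+576s$ flags are raised. The column sums of $Q^\ell$ are at most $1$, so Lemma~\ref{lem:balance} and~\eqref{eq:hit} give $\sum_{v\in H}x^i(v)\le976s+\ell s$. Hence $x^i(v)>\Lambda$ for at most $n/100$ core processes, and Lemma~\ref{lem:trim}(b) proves (iii).

For (iv), Lemma~\ref{lem:balance} gives $x^{i+1}-x^i\ge Q^\ell e_u\ge Q_H^\ell e_u$ on $H$. The offsets do not change. Applying Lemma~\ref{lem:increments} to the $\ell$ sweeps in turn, we find admissible matrices $M_1,\dots,M_\ell$ with
\[
y^{i+1}-y^i\ \ge\ M_\ell\cdots M_1\,Q_H^\ell e_u\qquad\text{on } H\ .
\]
By Lemmas~\ref{lem:sources} and~\ref{lem:admissible}(b), the right-hand side has mean at least $(1-3\xi)^{2\ell}/(2n)$. By~\eqref{eq:param}, this is at least $2\Delta$.
\end{proof}

\section{Application of Monotone LLB to Deterministic Consensus}
\label{sec:consensus}

Algorithm~\ref{alg:consensus} first turns the input bits into offsets that are nearly equal on the core. It then compares the output of \MLLB{} with a threshold that rises by $\Delta$ per phase. The number of phases is $R=4+\lceil\Lambda/\Delta\rceil$.

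\begin{algorithm}[ht]
\SetKwInOut{Input}{input}
\Input{a bit $b$}
$a\gets3\cdot\Trim(b)$;\quad $z\gets0$\;
\For{$i\gets1$ \KwTo $R$}{
$y\gets\MLLB(a,z)$\;
\lIf{$y\ge2+(i-1)\Delta$}{$z\gets1$}
}
\Return{$1$ if $\Trim(z)\ge1/2$, and $0$ otherwise}
\caption{\textsc{MonotoneConsensus}\label{alg:consensus}}
\end{algorithm}

\begin{theorem}\label{thm:consensus}
Let $G$ have degrees at most $d$ and gap $\gamma$, and let $1\le t\le10^{-7}\gamma n$. In every execution of \textsc{MonotoneConsensus} with a set $F$ of at most $t$ Byzantine processes:\\
(i) all processes of the core $H$ decide on the same bit, and $|H|\ge n-3600|F|/\gamma$;\\
(ii) if all processes of $H$ have input $b$, they decide on $b$;\\
(iii) the algorithm ends after $O\bigl(\gamma^{-2}\,t\log^2 n\cdot n^{162\sqrt{t/(\gamma n)}}\bigr)$ rounds. It uses messages of $O(\gamma^{-2}\log n\log d)$ bits and $O(d\gamma^{-3}\log^2n\log d)$ bits of memory per process.
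\end{theorem}

\begin{proof}
Let $\theta_i=2+(i-1)\Delta$. We use Lemma~\ref{lem:trim}(b) for the first and the last call of \Trim{} without further mention.

We begin with (ii). If all core inputs are $0$, then $a=0$ on $H$. By Theorem~\ref{thm:llb}(ii), $y^i\le1$ on $H$ in every phase, so no core flag is raised and the core decides on $0$. If all core inputs are $1$, then $a=3$ and $y^1\ge3$ on $H$. All core flags are raised in the first phase, and the core decides on $1$.

In (i), the size of $H$ follows from Lemma~\ref{lem:core} and $c+1\le9/\gamma$. For agreement we distinguish three cases.

\emph{No source ever raises its flag.} Then at most $576s\le n/100$ core flags are raised at the end, and the core decides on $0$.

\emph{Some source $u$ first raises its flag at the end of a phase $i<R$.} Then $y^i(u)\ge\theta_i$. By parts (i) and (iv) of Theorem~\ref{thm:llb}, every $v\in H$ satisfies
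\[
y^{i+1}(v)\ \ge\ \bar y^{i+1}-\frac\Delta2\ \ge\ \bar y^i+\frac{3\Delta}2\ \ge\ y^i(u)+\Delta\ \ge\ \theta_{i+1}\ .
\]
So all core flags are raised by the end of phase $i+1$, and the core decides on $1$.

\emph{No source raises its flag before the end of phase $R$, and some source does so then.} We show that this cannot happen. A source $u$ did not raise its flag in phase $1$, so $\min_Ha\le y^1(u)<2$ by Theorem~\ref{thm:llb}(ii). By Lemma~\ref{lem:trim}(a), the offsets on $H$ differ by at most $6\sigma\le3\Delta$. Theorem~\ref{thm:llb}(iii) now gives $y^R(v)<2+3\Delta+\Lambda\le\theta_R$ for all $v\in H$, a contradiction.

Finally, \eqref{eq:param} gives $R=O(s\ell\,n^{18\xi})$, where $18\xi\le162\sqrt{t/(\gamma n)}$. A phase takes $2c\ell$ rounds. The sizes of messages and registers were bounded in Section~\ref{sec:llb}, and the remaining variables fit in the same space. This proves (iii).
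\end{proof}

Two standard arguments show how close these bounds are to the best possible. Both apply even if the processes have identifiers and know the topology.

\begin{proposition}\label{prop:limits}
(a) Let $k>n/2$ and $t\le n-2$. On any graph, a deterministic algorithm for $k$-almost-everywhere consensus with $t$ Byzantine failures needs at least $t$ rounds in the worst case.\\
(b) Let $t\ge1$ and let $n-t$ be positive and even. There is an $n$-vertex graph with gap $\gamma\ge t/(2n)$ on which no deterministic algorithm solves $k$-almost-everywhere consensus with $t$ Byzantine failures for any $k>n-(n-t)/4$.
\end{proposition}

\begin{proof}
(a) Run the algorithm inside a complete network. In one more round, let everyone announce its decision and adopt the majority. This solves ordinary Byzantine agreement, for which a deterministic algorithm needs $t+1$ rounds when $t\le n-2$~\cite{FL82}.

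(b) Take two disjoint cliques $V_0,V_1$ of size $m=(n-t)/2$, and add $t$ vertices adjacent to all other vertices. The complement of this graph is $K_{m,m}$ together with isolated vertices, and its largest Laplacian eigenvalue is $2m$. So the second smallest Laplacian eigenvalue of the graph is $n-2m=t$, and with $d=n-1$ the gap is $t/(2(n-1))$.

In the failure-free execution with all inputs equal to $b$, more than $m/2$ members of $V_b$ decide on $b$, because $n-k<m/2$. Now give input $b$ to $V_b$ for $b=0,1$. Let the $t$ added vertices be faulty and replay to each clique its failure-free execution. Each bit is then decided by more than $m/2>n-k$ correct processes, which violates agreement.
\end{proof}

\section{Application of Monotone LLB to Exact Load Balancing and Counting}
\label{sec:exact}

Once the estimates of the mean are very close, at most two grid points are candidates for the output, and their parities differ. One binary consensus selects between them, in the spirit of the usual reductions from multivalued to binary agreement~\cite{TC84}.

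\begin{algorithm}[ht]
\SetKwInOut{Input}{input}
\Input{$x\in[0,1]$}
round $x$ down to a multiple of $1/n$\;
$y\gets\Trim(\Bal(x,\lceil\log(n/s)\rceil))$\;
$p\gets\textsc{MonotoneConsensus}(\text{parity of an integer nearest to } ny)$\;
\Return{$j/n$, where $j$ is an integer of parity $p$ nearest to $ny$}
\caption{\textsc{ExactLLB}\label{alg:exact}}
\end{algorithm}

\begin{theorem}\label{thm:exact}
Under the assumptions of Theorem~\ref{thm:consensus}, and within the same complexity bounds, all core processes output the same value in \textsc{ExactLLB}. This value differs from the mean of the $n$ inputs by $O\bigl(\frac{t}{\gamma n}\log\frac{\gamma n}{t}\bigr)$. In particular, the core can agree on a count with additive error $O\bigl(\frac t\gamma\log\frac{\gamma n}t\bigr)$.
\end{theorem}

\begin{proof}
Let $k=\lceil\log(n/s)\rceil$. Let $\mu$ be the mean of the rounded inputs and $x'$ the output of \Bal. By Lemma~\ref{lem:balance}, \eqref{eq:hit} and~\eqref{eq:mix},
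\[
\sum_{v\in H}|x'(v)-\mu|\le ks+\lambda^kn\le(k+1)s\ .
\]
So all but at most $n/100$ core processes have $|x'(v)-\mu|\le100(k+1)s/n$. By Lemma~\ref{lem:trim}(b), the same bound holds for $|y(v)-\mu|$ on all of $H$. The two roundings add at most $2/n$. Since $s=\Theta(t/\gamma)$, this proves the error bound.

By Lemma~\ref{lem:trim}(a), the numbers $ny(v)$ with $v\in H$ span an interval of length at most $2\sigma n<1/2$. Suppose that it contains an integer $j$. Then all core processes propose the parity of $j$, and by Theorem~\ref{thm:consensus}(ii) they all output $j/n$. Otherwise the interval lies strictly between two consecutive integers. By Theorem~\ref{thm:consensus}(i), all core processes choose the same one of the two.
\end{proof}

\section{Application of Monotone LLB to Randomized Consensus}
\label{sec:random}

In Algorithm~\ref{alg:random}, a random subset of the processes tosses coins in each phase. Every process keeps running totals of its heads and of its tails, and the network averages both totals under the ratchet. The shared coin is given by which of the two averages grew more. Put
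\[
K=100\ell,\qquad J=\lceil10^{10}\ell^2s^2/n\rceil,\qquad T=KJ\ .
\]

\begin{algorithm}[ht]
\SetKwInOut{Input}{input}
\Input{a bit $b$}
$h^+\gets0$;\quad $h^-\gets0$;\quad $Y_0\gets0$\;
\For{$i\gets1$ \KwTo $T$}{
$a\gets\Trim(b)$\label{line:vote}\;
draw $C_i$, equal to $+1$ and to $-1$ with probability $\frac1{4J}$ each, and to $0$ otherwise\;
\lIf{$C_i=+1$}{$h^+\gets\min(1,h^++1/K)$}
\lIf{$C_i=-1$}{$h^-\gets\min(1,h^-+1/K)$}
$Y_i\gets\Bal^\uparrow(h^+,\ell)-\Bal^\uparrow(h^-,\ell)$\tcp*{separate registers for the two calls}
\lIf{$a>2/3$}{$b\gets1$}
\lElseIf{$a<1/3$}{$b\gets0$}
\lElse{$b\gets1$ if $Y_i>Y_{i-1}$, and $b\gets0$ otherwise}
}
\Return{$1$ if $\Trim(b)\ge1/2$, and $0$ otherwise}
\caption{\textsc{RandomizedMonotoneConsensus}\label{alg:random}}
\end{algorithm}

\begin{theorem}\label{thm:random}
Let $G$ have degrees at most $d$ and gap $\gamma$, and let $1\le t\le10^{-8}\gamma n/\log n$. Against an adaptive full-information adversary that corrupts at most $t$ processes, Algorithm~\ref{alg:random} always satisfies property (ii) of Theorem~\ref{thm:consensus}, and satisfies property (i) with probability at least $1-1/n$. It takes $O\bigl(\frac{\log^2n}\gamma+\frac{t^2\log^4n}{\gamma^3n}\bigr)$ rounds, with the message and memory sizes of Theorem~\ref{thm:consensus}.
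\end{theorem}

\begin{proof}
There are $T$ phases of $3c\ell$ rounds, which gives the time bound. Suppose that at the start of a phase, or after the last one, all but at most $n/100$ core processes hold the same bit. By Lemma~\ref{lem:trim}(b), the next call of \Trim{} returns exactly this bit on $H$. The core then keeps it and decides on it. This proves validity. For agreement, we show that such a state is reached.

\emph{The coins.} For the analysis, let corrupted processes keep drawing their variables $C_i(v)$ and updating $h^\pm$ as prescribed. Put $Z_i=\sum_{v\in V}C_i(v)$ and $\nu=\E Z_i^2=n/(2J)$. The bound on $t$ gives $\ell s\le10^{-6}n$, so $J\le n/2$ and $\nu\ge1$. Hence $\E Z_i^4\le\nu+3\nu^2\le4\nu^2$. By the Paley--Zygmund inequality, $\Pr[Z_i^2\ge\nu/4]\ge9/64$. By symmetry, each of the events $Z_i\ge\sqrt\nu/2$ and $Z_i\le-\sqrt\nu/2$ has probability more than $1/15$.

\emph{Lucky phases.} Consider the moment just after line~\ref{line:vote} in phase $i$. Let $\varphi_i=1$ if more than $n/2$ processes that are still uncorrupted have $a\ge1/2$, and let $\varphi_i=0$ otherwise. This bit is fixed before the coins of the phase are drawn. The core has more than $n/2$ members, and their values of $a$ differ by at most $2\sigma<1/6$. So a core process can have $a>2/3$ only if $\varphi_i=1$, and $a<1/3$ only if $\varphi_i=0$.

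Call phase $i$ \emph{lucky} if $(2\varphi_i-1)Z_i\ge\sqrt\nu/2$. Given the past, a phase is lucky with probability at least $1/15$. By Chernoff's bound, more than $T/30$ phases are lucky, except with probability $e^{-T/120}\le n^{-2}$. Each process draws $K/2$ nonzero values in expectation. So none draws more than $K$, except with probability $ne^{-K/6}\le n^{-2}$. Assume that neither exception occurs. Then the cap at $1$ never alters $h^\pm$, and the vector $h^+-h^-$ changes by $C_i/K$ in phase $i$.

\emph{The total disturbance.} Define
\[
\mathrm{err}_i=\sum_{v\in H}\bigl|K(Y_i(v)-Y_{i-1}(v))-(P^\ell C_i)(v)\bigr|\ .
\]
Apply Lemma~\ref{lem:balance} to both ratcheted calls. It writes $Y_i(v)-(P^\ell(h^+-h^-))(v)$ as a signed sum of four quantities. Each of them starts from $0$, does not decrease with $i$, and is at most $q_\ell(v)$. By~\eqref{eq:hit}, $\sum_i\mathrm{err}_i\le4K\ell s$. The number of phases with $\mathrm{err}_i>\sqrt\nu/400$ is thus at most
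\[
1600K\ell s\sqrt{2J/n}\ \le\ 1600\sqrt2\cdot10^{-5}KJ\ <\ T/30\ .
\]

\emph{Conclusion.} Some lucky phase $i$ therefore has $\mathrm{err}_i\le\sqrt\nu/400$. By~\eqref{eq:mix},
\[
\sum_{v\in H}\bigl|K(Y_i(v)-Y_{i-1}(v))-Z_i/n\bigr|\ \le\ \mathrm{err}_i+\lambda^\ell n\ \le\ \sqrt\nu/200\ .
\]
A core process that ends this phase with $b\ne\varphi_i$ took its bit from the comparison of $Y_i$ with $Y_{i-1}$. It contributes at least $|Z_i|/n\ge\sqrt\nu/(2n)$ to the sum. So there are at most $n/100$ such processes, as required.
\end{proof}

\section{Proofs of technical results from Section~\ref{sec:prelim}}
\label{sec:proofs-prelim}

\subsection{Proof of Lemma~\ref{lem:core}}

The core avoids $F$ because $F\subseteq B\subseteq X$. By~\eqref{eq:hit}, $|B|\le200(c+1)|F|\le200s$. We show by induction that $|X_j|\le2|B|$. If this holds for $j$, then $|X_j|/n\le1/400$. Inequality~\eqref{eq:cheb} with $\theta=1/400$ gives
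\[
|X_{j+1}|\le|B|+0.16|X_j|\le2|B|\ .
\]
Hence $|X|\le400(c+1)|F|$.

For $v\in H$ we have $\kappa(v)=q_1(v)+Q(v,X)\le q_1(v)+P(v,X)$. Both terms are at most $1/200$, since $v\notin X$. Summing the same inequality over $H$ gives $\sum_{v\in H}\kappa(v)\le s+|X|\le401s$. Therefore
\[
\|\kappa\|^2\le\frac{0.01\cdot401s}{|H|}\le\frac{4.1s}{n}\le(0.92\,\xi)^2\ .
\]

\subsection{Proof of Lemma~\ref{lem:admissible}}

(a) For $v\in H$, let $\rho_v=M(v,H)$. Put $w_{vu}=M_{vu}/\rho_v$ for $u\in H$ and $w_{vu}=0$ for $u\notin H$. Then $w_{v\cdot}$ is a probability vector, and
\[
w_{vu}\le\frac{Q_{vu}}{0.92-\kappa(v)}\le\frac{P_{vu}}{0.91}\le1.1P_{vu}\ .
\]
It follows that $|w_{vu}-P_{vu}|\le P_{vu}$ and $\sum_u|w_{vu}-P_{vu}|=2\sum_u\max(0,w_{vu}-P_{vu})\le0.2$.

Let $h=g-\bar g$ on $H$ and $h=0$ elsewhere, so that the entries of $h$ sum to zero. By Cauchy--Schwarz,
\[
\Bigl(\sum_u(w_{vu}-P_{vu})h(u)\Bigr)^2\le0.2\sum_uP_{vu}h(u)^2\ .
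\]
Summed over $v\in H$, the right-hand side is at most $0.2|h|_2^2$. Since also $|Ph|_2\le\lambda|h|_2$, we get
\[
\|wh\|\le(\lambda+\sqrt{0.2})\,\|h\|\le\tfrac12\|g-\bar g\|\ .
\]
Finally, $(Mg)(v)-\bar g=\rho_v\,(wh)(v)-(1-\rho_v)\,\bar g$, where $0\le1-\rho_v\le\kappa(v)/0.92$. By Lemma~\ref{lem:core}, the last term has norm at most $\xi|\bar g|$. It vanishes if $M$ is stochastic.

(b) Let $g'=Mg$, which is nonnegative. By (a), $\|g'-\bar g\|\le3\xi\bar g$. Hence $\bar g'\ge(1-3\xi)\bar g$, and
\[
\|g'-\bar g'\|\le3\xi\bar g\le\frac{3\xi}{1-3\xi}\,\bar g'\le4\xi\bar g'\ .
\]

\subsection{Proof of Lemma~\ref{lem:sources}}

Let $\psi=Q_H^\ell\one$. The constant function is flat, so by Lemma~\ref{lem:admissible}(b) the function $\psi$ is flat and $\bar\psi\ge(1-3\xi)^\ell$. Define $S=\{v\in H:\psi(v)\ge\bar\psi/2\}$. By Chebyshev's inequality, $|H\setminus S|\le4(4\xi)^2n=576s$.

Fix $v\in S$ and put $g_k=Q_H^ke_v$. Since $Q_H$ is symmetric, the entries of $g_\ell$ sum to $\psi(v)$. So $\bar g_\ell\ge(1-3\xi)^\ell/(2n)$.

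It remains to prove flatness. The column sums of $Q_H$ are at least $0.99$, so $\bar g_{k+1}\ge0.99\,\bar g_k>0$. Let $r_k=\|g_k-\bar g_k\|/\bar g_k$. Then $r_0\le\sqrt n$, and Lemma~\ref{lem:admissible}(a) gives
\[
r_{k+1}\le\frac{r_k/2+\xi}{0.99}\le0.51\,r_k+1.02\,\xi\ .
\]
Thus $r_\ell\le0.51^\ell\sqrt n+2.1\,\xi\le1/n+2.1\,\xi\le4\xi$.

\section{Proofs of technical results from Section~\ref{sec:llb}}
\label{sec:proofs-llb}

\subsection{Proof of Lemma~\ref{lem:ratchet}}

We use induction on the rounds of the call, treating all phases at once. Suppose that the numbers held by correct processes at the start of a given round do not decrease from phase to phase. For the first round this is the hypothesis. These numbers are nonnegative, so a register fed by a correct process in this round always equals the number just received. The other registers do not decrease, by construction. The numbers held at the start of the next round are obtained from the registers and from the process's own numbers by taking order statistics and averages with fixed nonnegative weights. Both operations are nondecreasing in every argument.

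\subsection{Proof of Lemma~\ref{lem:balance}}

In each round, the new value at a correct $v$ is $\sum_{u\notin F}W_{vu}x(u)$, where $x$ denotes the current values, plus $\frac1{2d}$ times the sum of the numbers accepted from faulty neighbors. After $kc$ rounds the value is $(Q^kx)(v)+A(v)$, where $x$ is the input and $A(v)$ is a linear form in the numbers accepted from faulty processes. The coefficients of this form are nonnegative and do not depend on the phase. The whole expression is a convex combination, so these coefficients sum to $q_k(v)$. The accepted numbers lie in $[0,1]$, and under the ratchet they do not decrease. This proves the claims about $A$.

For $A^*=(P^k-Q^k)x$, the claims hold because $P^k-Q^k$ is a nonnegative matrix whose row $v$ sums to $q_k(v)$.

\subsection{Proof of Lemma~\ref{lem:trim}}

Consider one sweep, with input $x$ and output $x'$. For a real $\theta$, let $E_\theta=\{u\in H:x(u)>\theta\}$. Let $f_\theta(v)$ be the fraction of the entries of the final list of $v$ that exceed $\theta$. We first show that
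\begin{equation}\label{eq:level}
f_\theta(v)\le Q(v,E_\theta)+0.02\qquad\text{for all } v\in H\ .
\end{equation}
For a correct $v$, let $p_j(v)$ be the fraction of the entries of its list that are at most $\theta$ after $j$ rounds, and put $p_j=0$ on $F$. Then $p_0\ge\one_{H\setminus E_\theta}$. In the merged list of round $j$, at least a fraction $(W_\circ p_{j-1})(v)$ of the entries are at most $\theta$. These entries form a prefix of the sorted list, and every block inside the prefix has average at most $\theta$. At most one block is only partly inside it, so $p_j\ge W_\circ p_{j-1}-\frac1{100c}\one$. The row sums of $W_\circ$ are at most $1$, and therefore
\[
p_c(v)\ge Q(v,H\setminus E_\theta)-0.01=1-\kappa(v)-Q(v,E_\theta)-0.01\ .
\]
Since $\kappa(v)\le0.01$, this proves~\eqref{eq:level}. The symmetric statement holds for entries below $\theta$.

(a) Fix $v\in H$. The weights $Q_{vu}/0.92$, for $u\in H$, have total more than $1$. Let $w^+$ be the probability vector on $H$ that fills these weights in decreasing order of $x(u)$ until the total is $1$. Then $w^+(E_\theta)=\min(1,Q(v,E_\theta)/0.92)$ for all $\theta$.

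Among the $92c$ entries that $v$ keeps, the fraction exceeding $\theta$ is
\[
\min\Bigl(1,\ \frac{\max(0,f_\theta(v)-0.04)}{0.92}\Bigr)\ \le\ w^+(E_\theta)\ ,
\]
by~\eqref{eq:level}. Integrating over $\theta\ge0$ gives $x'(v)\le\sum_uw^+_ux(u)$. Symmetrically, $x'(v)\ge\sum_uw^-_ux(u)$, where $w^-$ fills the weights in increasing order of $x(u)$. So $x'(v)$ is the average of $x$ under some convex combination of $w^+$ and $w^-$.

Thus $x'=Mx$ on $H$ for a stochastic admissible matrix $M$. By Lemma~\ref{lem:admissible}(a), each sweep reduces $\|x-\bar x\|$ by a factor of at least $2$. Initially this norm is at most $2$. Hence, for every $v\in H$,
\[
|y(v)-\bar y|\le\sqrt n\,\|y-\bar y\|\le\sqrt n\cdot2\cdot2^{-\ell}\le\sigma\ .
\]

(b) Suppose that $|E_\theta|\le n/100$ at the start of a sweep. If $v\in H$ has $x'(v)>\theta$, then $f_\theta(v)>0.04$. By~\eqref{eq:level},
\[
P(v,E_\theta)>0.02\ge|E_\theta|/n+0.01\ .
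\]
By~\eqref{eq:cheb}, there are at most $|E_\theta|/100$ such processes. The number of core values above $\theta$ therefore drops by a factor of at least $100$ in each sweep, and after $\ell$ sweeps none is left. The argument for lower bounds is symmetric.

\subsection{Proof of Lemma~\ref{lem:increments}}

Regard the outputs of the sweep as functions of two kinds of real variables: the inputs $x(u)$ of the correct processes, and the numbers that correct processes accept from faulty ones during the sweep. By Lemma~\ref{lem:ratchet} and the definition of the ratchet, no variable decreases between the two phases.

First fix the permutation applied in every sorting step at every correct process. Each list entry then becomes a fixed convex combination of the variables. Sorting and block averaging preserve the mean of a list, so the list means evolve exactly as the values in \Bal. In the mean of the final list of $v\in H$, the input $x(u)$ of a core process $u$ thus has coefficient $Q_{vu}$. All other variables together have coefficient $1-Q(v,H)=\kappa(v)$.

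The trimmed mean gives each entry of the final list at most $1/0.92$ times its weight in the plain mean. So the output at $v$ is a convex combination of the variables in which $x(u)$, for $u\in H$, has coefficient at most $Q_{vu}/0.92$. The other variables have total coefficient at most $\kappa(v)/0.92$. In other words, the coefficients of the core inputs form an admissible matrix.

Now move the variables along the straight segment from their values in the earlier phase to their values in the later one. All list entries are continuous and piecewise linear along the segment. It therefore splits into finitely many intervals, on each of which fixed permutations sort all lists. Let $M$ be the average of the corresponding admissible matrices, weighted by the lengths of the intervals. The conditions of Definition~\ref{def:admissible} are convex, so $M$ is admissible. Adding up the changes over the intervals shows that $g'$ equals $Mg$ plus a nonnegative combination of the increases of the other variables. Those increases are nonnegative, so $g'\ge Mg$.

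\section{Conclusions and Open Problems}

Under the ratchet, local load balancing responds to a single new flag by more than its own imprecision, even when a small constant fraction of an expander is Byzantine. This property is enough for deterministic almost-everywhere consensus without identifiers or knowledge of the topology.

The main gap that remains is the factor $n^{O(\sqrt{t/n})}$ in the running time. We do not know whether $\tilde O(n)$ rounds with short messages suffice for linearly many failures on every bounded-degree expander. Our constant in the resilience is very small, and it is open how close anonymous algorithms with short messages can come to $n/3$ failures on graphs with strong expansion. Finally, Algorithm~\ref{alg:consensus} always runs for the time dictated by $t$. An early-stopping version, whose time depends on the actual number of failures, would be useful.

\begin{thebibliography}{99}
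\small

\bibitem{ADP25} J.~Augustine, F.~Dufoulon, and G.~Pandurangan. Fully-distributed Byzantine agreement in sparse networks. In \emph{SODA}, 2025. arXiv:2410.20865.

\bibitem{APR13} J.~Augustine, G.~Pandurangan, and P.~Robinson. Fast Byzantine agreement in dynamic networks. In \emph{PODC}, 2013.

\bibitem{BM25} M.~Bafna and D.~Minzer. Constant degree networks for almost-everywhere reliable transmission. In \emph{STOC}, 2025. arXiv:2501.00337.

\bibitem{BenOr83} M.~Ben-Or. Another advantage of free choice: Completely asynchronous agreement protocols. In \emph{PODC}, 1983.

\bibitem{CGO10} N.~Chandran, J.~Garay, and R.~Ostrovsky. Improved fault tolerance and secure computation on sparse networks. In \emph{ICALP}, 2010.

\bibitem{CC85} B.~Chor and B.~A. Coan. A simple and efficient randomized Byzantine agreement algorithm. \emph{IEEE Transactions on Software Engineering}, 11(6), 1985.

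\bibitem{Cyb89} G.~Cybenko. Dynamic load balancing for distributed memory multiprocessors. \emph{Journal of Parallel and Distributed Computing}, 7(2), 1989.

\bibitem{DFFLS82} D.~Dolev, M.~J. Fischer, R.~Fowler, N.~A. Lynch, and H.~R. Strong. An efficient algorithm for Byzantine agreement without authentication. \emph{Information and Control}, 52(3), 1982.

\bibitem{DLPSW86} D.~Dolev, N.~A. Lynch, S.~S. Pinter, E.~W. Stark, and W.~E. Weihl. Reaching approximate agreement in the presence of faults. \emph{Journal of the ACM}, 33(3), 1986.

\bibitem{DP25} F.~Dufoulon and G.~Pandurangan. Improved Byzantine agreement under an adaptive adversary. In \emph{PODC}, 2025.

\bibitem{DPPU88} C.~Dwork, D.~Peleg, N.~Pippenger, and E.~Upfal. Fault tolerance in networks of bounded degree. \emph{SIAM Journal on Computing}, 17(5), 1988.

\bibitem{Efron26} Y.~Efron. Settling the round complexity of Byzantine agreement against a full-information, adaptive adversary. arXiv:2607.14413, 2026.

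\bibitem{FL82} M.~J. Fischer and N.~A. Lynch. A lower bound for the time to assure interactive consistency. \emph{Information Processing Letters}, 14(4), 1982.

\bibitem{JRV20} S.~Jayanti, S.~Raghuraman, and N.~Vyas. Efficient constructions for almost-everywhere secure computation. In \emph{EUROCRYPT}, 2020.

\bibitem{KSSV06} V.~King, J.~Saia, V.~Sanwalani, and E.~Vee. Towards secure and scalable computation in peer-to-peer networks. In \emph{FOCS}, 2006.

\bibitem{KO25} D.~R. Kowalski and J.~Olkowski. Deterministic fault-tolerant local load balancing and its applications against adaptive adversaries. arXiv:2508.01373, 2025.

\bibitem{LZKS13} H.~J. LeBlanc, H.~Zhang, X.~Koutsoukos, and S.~Sundaram. Resilient asymptotic consensus in robust networks. \emph{IEEE Journal on Selected Areas in Communications}, 31(4), 2013.

\bibitem{MP80} J.~I. Munro and M.~S. Paterson. Selection and sorting with limited storage. \emph{Theoretical Computer Science}, 12(3), 1980.

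\bibitem{OB08} M.~Okun and A.~Barak. Efficient algorithms for anonymous Byzantine agreement. \emph{Theory of Computing Systems}, 42(2), 2008.

\bibitem{Rabin83} M.~O. Rabin. Randomized Byzantine generals. In \emph{FOCS}, 1983.

\bibitem{ST87} T.~K. Srikanth and S.~Toueg. Simulating authenticated broadcasts to derive simple fault-tolerant algorithms. \emph{Distributed Computing}, 2(2), 1987.

\bibitem{TC84} R.~Turpin and B.~A. Coan. Extending binary Byzantine agreement to multivalued Byzantine agreement. \emph{Information Processing Letters}, 18(2), 1984.

\bibitem{Upfal94} E.~Upfal. Tolerating a linear number of faults in networks of bounded degree. \emph{Information and Computation}, 115(2), 1994.

\bibitem{VTL12} N.~H. Vaidya, L.~Tseng, and G.~Liang. Iterative approximate Byzantine consensus in arbitrary directed graphs. In \emph{PODC}, 2012.

\end{thebibliography}

\end{document}
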